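\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\cvd}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{{\cal A}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Decoupled thermostatic differential games without controllability: approximate Nash equilibria from almost every initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study a discounted differential game with bounded Lipschitz data, in which each of $N$ players drives a system of their own, switched by a delayed thermostat. The systems interact only through the costs and through a common state that does not act back on them, and both interactions are additive in the controls. No controllability or transversality is assumed at the thresholds. We prove that, outside a Lebesgue null set of initial states which does not depend on the costs, the game has pure $\eps$-Nash equilibria in strategies with delay, for every $\eps>0$. In particular, the zero-sum game of Bagagiolo, Maggistro and Zoppello has a value almost everywhere without their controllability hypothesis. The proof rests on a general theorem: a continuous-time game with finitely many players, observed controls and bounded Borel costs has pure $\eps$-equilibria for almost every shift of the players' clocks. Examples show that equilibria may fail to exist on a hypersurface of initial states, and on an open set when the dynamics are coupled.
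\end{abstract}

\section{Introduction}

We are concerned with $N\ge2$ players, each of whom controls a hybrid system
\begin{equation}\label{eq:system}
\left\{
\begin{array}{l}
X_i'(t)=f_i(X_i(t),W_i(t),\alpha_i(t)),\quad t>0,\\
W_i(t)=h_i[X_i\cdot\zeta_i;w_i](t),\\
(X_i(0),W_i(0))=p_i=(x_i,w_i).
\end{array}
\right.
\end{equation}
Here $X_i\in\R^{n_i}$, $\alpha_i$ is a measurable control, and $W_i\in\{-1,1\}$ is the output of a delayed thermostat $h_i$, which goes up and down at two different thresholds. We write $P_i=(X_i,W_i)$ and $P=(P_1,\dots,P_N)$. There may also be a common state $Y$, and player $i$ minimizes $J_i$, where
\begin{equation}\label{eq:cost}
\begin{array}{l}
\displaystyle Y'(t)=\sum_{j=1}^N g_j(Y(t),P(t),\alpha_j(t)),\qquad Y(0)=y,\\
\displaystyle J_i(p,\alpha)=\int_0^{+\infty}e^{-\lambda_it}\sum_{j=1}^N\ell_{ij}(Y(t),P(t),\alpha_j(t))\,dt .
\end{array}
\end{equation}
The data are bounded, continuous, and Lipschitz in the states. The players observe each other's controls and react with a positive delay of their choice.

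The case $N=2$, $J_2=-J_1$, with no common state, is the game of Bagagiolo-Maggistro-Zoppello \cite{BMZ}. They study it under a controllability hypothesis: on a threshold, a player can move strictly across it and strictly away from it. This makes the lower and upper values continuous, and their equality is then obtained from a system of Isaacs equations. The hypothesis fails when the thermostat reads a position and the control is an acceleration, or when it reads a quantity that can only grow. In such cases an arbitrarily small perturbation can create or destroy a switching, and the player has no way to repair the effect.

Our main goal is to show that equilibria exist nevertheless. Theorem \ref{thm:main} states that, with no condition at the thresholds, the game \eqref{eq:system}--\eqref{eq:cost} has pure $\eps$-Nash equilibria, for all $\eps>0$, from almost every initial state $p$. The exceptional set depends only on the systems \eqref{eq:system}. The equilibria are sustained by threats, and we do not claim that they are subgame perfect. The proof has three steps.

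The first step concerns games with no dynamics at all. The costs are arbitrary bounded Borel functions of the controls, and the clock of player $i$ is ahead of real time by $s_i$. We prove that pure $\eps$-equilibria exist for almost every $s=(s_1,\dots,s_N)$ (Theorem \ref{thm:clocks}). Along a fixed play, the cost that a player can guarantee is monotone in each of the $N$ clocks, so that almost every line $s+t(1,\dots,1)$ crosses its discontinuities transversally. This alone is not enough, because the equilibrium play depends on $s$, and every $s$ could be exceptional for its own play. The key point is that the play can be found in one countable family, fixed before $s$ is chosen.

The second step links the clocks to the initial state. Since the systems \eqref{eq:system} are decoupled, advancing the clock of a player amounts to moving that player's initial state along a trajectory. This displacement, unlike a general one, keeps all later switchings, and so it changes the costs very little.

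The last step is an application of Fubini's theorem, which turns ``almost every shift'' into ``almost every state''. It requires the construction to be measurable in $p$. This is a real issue, since alternating infima and suprema of Borel functions lead to projective sets. We use the decoupling once more to reduce everything to analytic sets.

\medskip
{\it Motivations and literature.}

Several of the models that motivate \cite{BMZ} are not zero-sum. In the pollution game of Masoudi-Zaccour \cite{MZ}, for instance, the countries feed a common stock, and the cost of a country changes regime according to its own cumulative revenue. This is the kind of interaction described by \eqref{eq:system}--\eqref{eq:cost}. For non-cooperative hybrid games, necessary conditions are given in Gromov-Gromova \cite{GG}.

The existence theorems we know for games with state-dependent switching, exit times or state constraints are zero-sum, and they restrict the dynamics at the relevant boundary. Besides \cite{BMZ}, see Dharmatti-Ramaswamy \cite{DR} for hybrid controls and Bagagiolo-Maggistro-Zoppello \cite{BMZexit} for exit costs. For state constraints, see Bettiol-Cardaliaguet-Quincampoix \cite{BCQ}, Bettiol-Quincampoix-Vinter \cite{BQV} and Bettiol-Rouot \cite{BR}. Those works also characterize the values by Isaacs equations, which we do not attempt here.

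Some of our tools are classical. For separated motions, trading a delay of information for a displacement goes back to Ryll-Nardzewski \cite{RN} and Varaiya-Lin \cite{VL}. Time shifts of a cost which is decoupled in the controls are used in \cite{BMZ,BMZexit}, and our sampled games are in the style of Friedman \cite{Fri}. When trajectories depend continuously on the initial state, equilibria were obtained by Malafeyev \cite{Mal} for separated motions, and by means of threats by Kononenko \cite{Kon} and Buckdahn-Cardaliaguet-Rainer \cite{BCR}.

The closest relative of Theorem \ref{thm:clocks} is the theorem of Mertens and Neyman (see \cite{Mer}) on discrete-time games of perfect information with Borel payoffs. From its proof we borrow the use of Martin's theorem \cite{Mar}, and the idea of restarting a player's optimal strategy whenever the guaranteed cost improves. With synchronized clocks, the analogous statement is false in continuous time: see Section \ref{sec:examples}, and Laraki-Solan-Vieille \cite{LSV} for a three-player timing game without $\eps$-equilibria. To our knowledge, it has not been observed that a generic shift of the clocks restores it.

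\medskip
{\it Plan of the paper.}

Section \ref{sec:relay} collects the facts we need on the thermostat. Section \ref{sec:clocks} treats games with shifted clocks. Section \ref{sec:game} gives the assumptions on the differential game and two estimates on its costs, and Section \ref{sec:meas} settles the measurability. The main theorem is proved in Section \ref{sec:main}. Section \ref{sec:examples} contains two counterexamples, and Section \ref{sec:concl} concludes.

\section{The thermostatic dynamics}\label{sec:relay}

For every $i$, let $A_i$ be a nonempty compact metric space. Let $\A_i$ be the set of measurable controls $[0,+\infty[\to A_i$, equalities between controls being always understood almost everywhere. With convergence in measure on bounded intervals, $\A_i$ is a Polish space. Let $\zeta_i\in\R^{n_i}$ be a unit vector and let $\rho_i^-<\rho_i^+$ be the thresholds. The admissible states of player $i$ form two closed half-spaces,
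\[
S_i=\{(x,-1):\ x\cdot\zeta_i\le\rho_i^+\}\cup\{(x,1):\ x\cdot\zeta_i\ge\rho_i^-\}\subset\R^{n_i+1},
\]
each endowed with the $n_i$-dimensional Lebesgue measure. We put $S=\prod_iS_i$ and $\A=\prod_i\A_i$. The map $f_i:\R^{n_i}\times\{-1,1\}\times A_i\to\R^{n_i}$ is continuous, bounded by $M$, and Lipschitz in $x$ uniformly in the other variables.

The solution of \eqref{eq:system} is constructed as in \cite[Section 2]{BMZ}; see Visintin \cite{Vis} for the relay itself. One solves the equation with $w_i$ frozen, up to the infimum of the times at which this solution lies outside the closed half-space of the mode $w_i$. Immediately after that instant the mode becomes $-w_i$, and the procedure is repeated. Thus $W_i$ is left-continuous, and touching a threshold does not cause a switching. The state $P_i(t;p_i,\alpha_i)$ depends only on $p_i$ and on the restriction of $\alpha_i$ to $[0,t]$, and
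\begin{equation}\label{eq:semigroup}
P_i(s+t;p_i,\alpha_i)=P_i\big(t;P_i(s;p_i,\alpha_i),\alpha_i(s+\cdot)\big).
\end{equation}

\begin{Proposition}\label{prop:relay}
For every $t$, the map $(p_i,\alpha_i)\mapsto P_i(t;p_i,\alpha_i)$ is Borel. Moreover, there is $C$ such that ${\rm Var}_{[0,T]}P_i\le C(1+T)$ for all $T$, $p_i$ and $\alpha_i$.
\end{Proposition}

{\it Proof.} By Gronwall's lemma, the solution with a frozen mode is continuous with respect to the initial time, the initial point and the control. Its exit time from a closed half-space is an infimum over rational times, and so it is Borel. By induction all switching times and switching points are Borel, which gives the first claim. The second holds because $|X_i'|\le M$ and two switchings are at least $(\rho_i^+-\rho_i^-)/M$ apart. \cvd

\section{On games with shifted clocks}\label{sec:clocks}

We write $\one=(1,\dots,1)$, $e_i$ for the canonical vectors of $\R^N$, and $O=\,]0,+\infty[^N$. For $\tau\in[0,+\infty[^N$ and $\alpha,\beta\in\A$, the notation $\alpha\equiv_\tau\beta$ means that $\alpha_j=\beta_j$ on $[0,\tau_j]$ for every $j$. A subset of $\A$ has {\it finite horizon} if, for some $T$, it is a union of classes of $\equiv_{T\one}$. Let $\cal F$ be the $\sigma$-algebra generated by all such sets. It contains the Borel sets of $\A$.

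We fix bounded $\cal F$-measurable costs $F_1,\dots,F_N:\A\to\R$ and a reference profile $\bar\alpha\in\A$. For $s\in[0,+\infty[^N$, the game ${\cal G}(s)$ is the following. Player $i$ uses a control in
\[
\A_i(s)=\{\alpha_i\in\A_i:\ \alpha_i=\bar\alpha_i\mbox{ on }[0,s_i]\},
\]
and at real time $t$ this control has been chosen and observed up to $s_i+t$. Precisely, a {\it strategy with delay} is a map $\sigma_i:\prod_{j\ne i}\A_j(s)\to\A_i(s)$ such that, for every $T$, there is $d>0$ for which
\begin{equation}\label{eq:delay}
\begin{array}{l}
0\le t\le T,\quad \alpha_j=\beta_j\mbox{ on }[0,s_j+t]\ \ \forall j\ne i\\
\qquad\Longrightarrow\quad\sigma_i[\alpha_{-i}]=\sigma_i[\beta_{-i}]\mbox{ on }[0,s_i+t+d].
\end{array}
\end{equation}
By induction on intervals of length $d$, any $\sigma=(\sigma_1,\dots,\sigma_N)$ has a unique {\it play} $\alpha$, defined by $\alpha_i=\sigma_i[\alpha_{-i}]$ for all $i$. This remains true if one of the maps is only non-anticipating, that is, if it satisfies \eqref{eq:delay} with $d=0$.

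We say that $\sigma$ is an {\it $\eps$-equilibrium} if no player $i$ can lower $F_i$ by more than $\eps$ by replacing $\sigma_i$ with a fixed control in $\A_i(s)$. This also covers all non-anticipating deviations, since each of them produces the same play as some fixed control.

Until Theorem \ref{thm:clocks}, we suppose that every $F_i$ takes finitely many values.

Let $\DD$ be the countable set of pairs $(h,r)$ with $h\in\{1,\frac12,\frac14,\dots\}$ and $r\in\{0,h,2h,\dots\}^N$. For $\alpha\in\A$ and $(h,r)\in\DD$, we consider the following zero-sum {\it sampled game} $\Gamma_i(\alpha,h,r)$. Every control is fixed equal to $\alpha_j$ on $[0,r_j]$. In round $k=0,1,\dots$, player $i$ chooses a control on $[r_i+kh,r_i+(k+1)h]$. Having seen it, the coalition of the other players chooses their controls on the intervals $[r_j+kh,r_j+(k+1)h]$. Player $i$ minimizes $F_i$ and the coalition maximizes it.

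Martin's theorem (\cite{Mar}, \cite[Theorem 20.5]{Kec}) states that a win-lose game with alternating moves in an arbitrary set is determined, provided that the winning set is Borel for the product of the discrete topologies. A set of finite horizon is closed and open for that topology, so the theorem applies to each set $\{F_i\le c\}$. Hence $\Gamma_i(\alpha,h,r)$ has a value $v_i(\alpha,h,r)$ in the range of $F_i$, and both sides have optimal strategies. The value depends on $\alpha$ only through its class for $\equiv_r$.

\begin{Proposition}\label{prop:interlace}
Let $(h,r),(h',r')\in\DD$ satisfy $r_i+h\le r_i'$ and $r_j\ge r_j'$ for all $j\ne i$. Then $v_i(\alpha,h,r)\le v_i(\alpha,h',r')$.
\end{Proposition}

{\it Proof.} Take an optimal strategy of the coalition in $\Gamma_i(\alpha,h,r)$ and an optimal strategy of player $i$ in $\Gamma_i(\alpha,h',r')$. We run them against each other, starting from $\alpha_i$ on $[0,r_i']$ and from $\alpha_j$ on $[0,r_j]$, $j\ne i$. These pieces are compatible with the initial positions of both games.

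Suppose that the coalition has made $k$ moves and player $i$ has made $k'$ moves. The next move of player $i$ requires the other controls up to $r_j'+k'h'$, which are known if $k'h'\le kh$. The next move of the coalition requires the control of $i$ up to $r_i+(k+1)h\le r_i'+kh$, which is known if $kh\le k'h'$. Letting the side that is behind move, we obtain a profile $\beta$ consistent with both strategies. Then $v_i(\alpha,h,r)\le F_i(\beta)\le v_i(\alpha,h',r')$. \cvd

We write $\tau\prec_ir$ if $\tau_i<r_i$ and $\tau_j>r_j$ for all $j\ne i$. For $\tau\in O$, we define the {\it guaranteed cost}
\[
G_i(\alpha,\tau)=\min\{v_i(\alpha,h,r):\ (h,r)\in\DD,\ \tau\prec_ir\}.
\]
It takes finitely many values, is non-decreasing in $\tau_i$, and is non-increasing in $\tau_j$ for $j\ne i$. Moreover,
\begin{align}
&r_i+h\le\tau_i,\ \ r_j\ge\tau_j\ \ \forall j\ne i&&\Longrightarrow\quad v_i(\alpha,h,r)\le G_i(\alpha,\tau),\label{eq:below}\\
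&\alpha\equiv_{\tau+\eta\one}\beta\mbox{ for some }\eta>0&&\Longrightarrow\quad G_i(\alpha,\tau)=G_i(\beta,\tau).\label{eq:local}
\end{align}
Indeed, \eqref{eq:below} follows directly from Proposition \ref{prop:interlace}. By the same proposition, the minimum defining $G_i$ is not changed by the restriction $r_i<\tau_i+\eta$, and this gives \eqref{eq:local}.

Given $(h,r)\in\DD$, put $r^i=r+2he_i$. We call $\alpha'$ a {\it restart} of $\alpha$ at $(h,r)$ if $\alpha'\equiv_{r+2h\one}\alpha$ and, for all $i$ and all integers $k\ge0$,
\begin{equation}\label{eq:restart}
F_i(\alpha')\le v_i(\alpha,h,r^i),\qquad v_i(\alpha',h,r^i+kh\one)\le v_i(\alpha,h,r^i).
\end{equation}
Note that no shift $s$ appears in this definition.

\begin{Proposition}\label{prop:restart}
i) Every $\alpha\in\A$ has a restart at every $(h,r)\in\DD$.

ii) Suppose that, for every $i$, $G_i(\alpha,\cdot)$ equals a constant $\kappa_i$ near $\tau\in O$. Then there is $(h,r)\in\DD$ such that every restart $\alpha'$ of $\alpha$ at $(h,r)$ satisfies
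\[
\alpha'\equiv_{\tau+2h\one}\alpha,\qquad F_i(\alpha')\le\kappa_i,\qquad G_i(\alpha',\tau+t\one)\le\kappa_i\qquad\forall\, i,\ \forall\, t\ge0 .
\]
\end{Proposition}

{\it Proof.} i) Let every player $i$ use an optimal strategy of $\Gamma_i(\alpha,h,r^i)$. The move of $i$ in round $k$ requires the other controls only up to $r_j+kh$. Hence these $N$ strategies generate, round by round, a profile $\alpha'\equiv_{r+2h\one}\alpha$. It is consistent with each of them, which gives the first inequality in \eqref{eq:restart}. The continuation of an optimal strategy after $k$ rounds still guarantees the same cost, which gives the second.

ii) Take $h$ small and $r$ such that $\tau_j\le r_j<\tau_j+h$ for all $j$. Then $\alpha'\equiv_{\tau+2h\one}\alpha$. By \eqref{eq:below}, $v_i(\alpha,h,r^i)\le G_i(\alpha,r+3he_i)=\kappa_i$, and so $F_i(\alpha')\le\kappa_i$. For $0\le t<2h$, \eqref{eq:local} gives $G_i(\alpha',\tau+t\one)=\kappa_i$. For $t\ge2h$, let $k$ be the integer with $t-2h<kh\le t-h$. Then $\tau+t\one\prec_ir^i+kh\one$, and the conclusion follows from \eqref{eq:restart} and the definition of $G_i$. \cvd

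\begin{Proposition}\label{prop:lines}
Fix $\alpha$ and $i$, and let $\Sigma$ be the set of points of $O$ near which $G=G_i(\alpha,\cdot)$ is not constant. For almost every $s\in O$ the following holds.

i) $s\notin\Sigma$, and every bounded interval contains only finitely many $t\ge0$ with $s+t\one\in\Sigma$.

ii) For each such $t$, if $\kappa^\pm$ denote the limits of $G(s+t'\one)$ as $t'\to t^\pm$, then $G\ge\min\{\kappa^-,\kappa^+\}$ in a neighborhood of $s+t\one$.
\end{Proposition}

{\it Proof.} Let $Q=\{\tau\in\R^N:\tau_i\ge0,\ \tau_j\le0\ \forall j\ne i\}$, and let $e$ be a unit vector in its interior. For each value $c$ of $G$, put $E_c=\{G\le c\}-Q$. By monotonicity, $E_c\cap O=\{G\le c\}$. Since $E_c-Q=E_c$, either $E_c=\R^N$ or there is a Lipschitz function $\phi$ on $e^\perp$ such that
\[
\{z+ue:\ u<\phi(z)\}\subset E_c\subset\{z+ue:\ u\le\phi(z)\}.
\]
The set $\Sigma$ is the trace on $O$ of the finitely many graphs $\partial E_c$, so it is null.

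Let $\Pi(z)$ be the orthogonal projection of $z+\phi(z)e$ on $\one^\perp$. This is a Lipschitz map between two spaces of dimension $N-1$. The area formula \cite[Section 3.3]{EG} gives, for every measurable $B\subset e^\perp$,
\[
\int_B|\det D\Pi|\,dz=\int_{\one^\perp}\#\big(B\cap\Pi^{-1}(z')\big)\,dz' .
\]
We apply it to balls, and to the set where $\phi$ is not differentiable or $\det D\Pi=0$. It follows that almost every line parallel to $\one$ meets each bounded part of $\partial E_c$ in finitely many points, and that at each of them $\partial E_c$ has a tangent plane which does not contain $\one$. The first fact gives i). By the second, at each such point the line passes from the interior of $E_c$ to the interior of its complement, or conversely.

If now $G$ takes the value $c$ arbitrarily close to $s+t\one$, then this point lies in the interior of $E_c$ or on $\partial E_c$. In both cases $\min\{\kappa^-,\kappa^+\}\le c$, which proves ii). \cvd

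We say that $\alpha$ is {\it enforceable} at $s\in O$ if $\alpha\equiv_s\bar\alpha$ and there is an open set $U\supset\{s+t\one:t\ge0\}$ such that
\begin{equation}\label{eq:enforce}
v_i(\alpha,h,r)\ge F_i(\alpha)\qquad\mbox{for all $i$ and all $(h,r)\in\DD$ with $r\in U$.}
\end{equation}

\begin{Proposition}\label{prop:countable}
Let ${\cal D}\subset\A$ be a countable set which contains $\bar\alpha$ and, for every $\alpha\in\cal D$ and $(h,r)\in\DD$, a restart of $\alpha$ at $(h,r)$. Then, for almost every $s\in O$, some element of $\cal D$ is enforceable at $s$.
\end{Proposition}

{\it Proof.} Since $\cal D$ is countable, almost every $s$ satisfies Proposition \ref{prop:lines} for all $\alpha\in\cal D$ and all $i$. Fix such an $s$. Call $t\ge0$ {\it regular} for $\alpha$ if all the functions $G_i(\alpha,\cdot)$ are constant near $s+t\one$, and denote by $\kappa(\alpha,t)\in\R^N$ the vector of these constants. The irregular times are locally finite, and $\kappa(\alpha,\cdot)$ is constant on each interval of regular times.

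Call $(\alpha,t)$ a {\it record} if $\alpha\in\cal D$, $\alpha\equiv_s\bar\alpha$, $t$ is regular for $\alpha$, and
\[
\kappa_i(\alpha,t)\le\kappa_i(\alpha,t')\qquad\mbox{for all $i$ and all regular }t'\le t .
\]
The pair $(\bar\alpha,0)$ is a record. As only finitely many values occur, there is a record $(\beta,t_0)$ for which $\sum_i\kappa_i(\beta,t_0)$ is minimal. Put $\kappa^*=\kappa(\beta,t_0)$.

Let $\alpha\in\cal D$ be a restart of $\beta$ as in Proposition \ref{prop:restart} ii), with $\tau=s+t_0\one$. By \eqref{eq:local}, $G_i(\alpha,\cdot)=G_i(\beta,\cdot)$ near the segment $\{s+t\one:0\le t\le t_0\}$. Hence $(\alpha,t_0)$ is a record with the same vector $\kappa^*$. In addition, $F_i(\alpha)\le\kappa_i^*$, and $\kappa_i(\alpha,t)\le\kappa_i^*$ for all regular $t\ge t_0$.

If $\kappa(\alpha,\cdot)$ differed from $\kappa^*$ after $t_0$, there would be a first interval of regular times where this happens. Any $t$ in that interval would give a record with a smaller sum, which is impossible. Therefore $\kappa_i(\alpha,t)\ge\kappa_i^*\ge F_i(\alpha)$ at all regular times $t\ge0$. By Proposition \ref{prop:lines} ii), the inequalities $G_i(\alpha,\cdot)\ge F_i(\alpha)$ then hold on an open set $U\subset O$ containing the whole half-line. For $(h,r)\in\DD$ with $r\in U$, there is $\tau\in U$ with $\tau\prec_ir$, and so $v_i(\alpha,h,r)\ge G_i(\alpha,\tau)\ge F_i(\alpha)$. \cvd

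\begin{Proposition}\label{prop:threat}
If $\alpha$ is enforceable at $s\in O$, then it is the play of a $0$-equilibrium of ${\cal G}(s)$.
\end{Proposition}

{\it Proof.} Bounded segments of the half-line have positive distance from the complement of $U$. We can thus choose $0=t_0<t_1<\cdots\to+\infty$ so that, for every $k$, $U$ contains the cube with center $s+t_k\one$ and half-side $2(t_{k+2}-t_k)$. For every $k$ and $i$, taking $h$ small, we then find $(h,r)\in\DD$ such that
\begin{equation}\label{eq:margins}
r\in U,\qquad r_i+h\le s_i+t_k,\qquad r_j\ge s_j+t_{k+2}\quad\forall j\ne i .
\end{equation}
Fix an optimal strategy of the coalition in $\Gamma_i(\alpha,h,r)$. We regard it as a map $\pi^{k,i}$ which sends every control of player $i$ equal to $\alpha_i$ on $[0,r_i]$ to controls of the other players.

We define $\sigma_j$ as follows. If $\beta_{-j}=\alpha_{-j}$, then $\sigma_j[\beta_{-j}]=\alpha_j$. Otherwise, let $k$ be the first index such that, for some $i\ne j$, $\beta_i$ and $\alpha_i$ do not agree on $[s_i+t_k,s_i+t_{k+1}]$. Take the least such $i$, and let $\sigma_j[\beta_{-j}]$ be the $j$-th component of $\pi^{k,i}[\beta_i]$. This control equals $\alpha_j$ up to $s_j+t_{k+2}$.

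Let us check \eqref{eq:delay}. Take two arguments which agree up to a real time $t\in[t_m,t_{m+1}[$. If neither has an index $k<m$, both images equal $\alpha_j$ up to real time $t_{m+2}$. Otherwise they have the same pair $(k,i)$. By \eqref{eq:margins}, the move of the coalition in round $n$ uses the control of $i$ only up to real time $t_k+nh$, and it acts only after real time $t_{k+2}+nh$. So the images agree up to real time $t+t_{k+2}-t_k$. In both cases the delay is bounded from below for bounded $t$.

The play of $\sigma$ is $\alpha$. Suppose that player $i$ alone deviates, and does so first during the real time interval $[t_k,t_{k+1}]$. The others follow $\alpha$ until $t_{k+2}$, so they all select the pair $(k,i)$. The resulting play is consistent with $\pi^{k,i}$, and it costs player $i$ at least $v_i(\alpha,h,r)\ge F_i(\alpha)$. \cvd

\begin{Theorem}\label{thm:clocks}
Let $F_1,\dots,F_N$ be bounded and $\cal F$-measurable, and let $\bar\alpha\in\A$. For almost every $s\in O$, the game ${\cal G}(s)$ has an $\eps$-equilibrium in pure strategies with delay, for every $\eps>0$. If the costs take finitely many values, this also holds with $\eps=0$.
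\end{Theorem}

{\it Proof.} Suppose that the costs take finitely many values. Starting from $\bar\alpha$ and iterating Proposition \ref{prop:restart} i), we get a set $\cal D$ as in Proposition \ref{prop:countable}, indexed by the finite sequences in $\DD$. Propositions \ref{prop:countable} and \ref{prop:threat} give the claim. In general, round the costs down to multiples of $1/m$. A $0$-equilibrium of the rounded game is a $1/m$-equilibrium of the original one. It remains to discard one null set for each integer $m\ge1$. \cvd

\begin{Remark}\label{rmrk:lags}
Theorem \ref{thm:clocks} applies to any well-posed causal control system with bounded running costs, even when the players and the thermostats are fully coupled. Indeed, discounted costs and upper long-run average costs are upper limits of sequences of functionals with finite horizon, so they are $\cal F$-measurable. Here $s_i$ is an actuator lag: the command issued by player $i$ at time $t$ is observed when it is issued, and it acts at time $t+s_i$. Such a game has $\eps$-equilibria, from any given initial state, for almost every vector of lags. In the next sections there are no lags.
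\end{Remark}

\section{The switching $N$-player differential game}\label{sec:game}

From now on we work under the following hypotheses.

\medskip
{\it Main Assumptions}
\begin{itemize}
\item The systems \eqref{eq:system} are as in Section \ref{sec:relay}.
\item The common state takes values in $\R^{n_0}$, where $n_0=0$ is allowed. The functions $g_j:\R^{n_0}\times S\times A_j\to\R^{n_0}$ and $\ell_{ij}:\R^{n_0}\times S\times A_j\to\R$ are bounded, continuous, and Lipschitz in the state variables uniformly in the control.
\item $\lambda_i>0$ for every $i$.
\end{itemize}
We refer to $(n_0,y,g_j,\ell_{ij},\lambda_i)$ as the {\it cost data}. The differential game starting from $p\in S$ is the game ${\cal G}(0)$ with costs $J_i(p,\cdot)$. In particular, its clocks are synchronized.

For $p\in S$, $\alpha\in\A$ and $s\in[0,+\infty[^N$, we put
\[
p^s=\big(P_j(s_j;p_j,\alpha_j)\big)_j,\qquad\alpha^s=\big(\alpha_j(s_j+\cdot)\big)_j .
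\]

\begin{Proposition}\label{prop:costs}
Under the Main Assumptions, let $\eps>0$ and let $B\subset S$ be bounded.

i) There is $\delta>0$ such that $|J_i(p^s,\alpha^s)-J_i(p,\alpha)|\le\eps$ for all $i$, $p$, $\alpha$ and all $s\in[0,\delta]^N$.

ii) There are $T>0$, Borel maps $c_j$ on $S_j\times\A_j$ which take finitely many values and depend on the control only through its restriction to $[0,T]$, and real functions $m_i$, such that
\begin{equation}\label{eq:finite}
F_i(p,\alpha)=m_i\big(c_1(p_1,\alpha_1),\dots,c_N(p_N,\alpha_N)\big)
\end{equation}
satisfies $|F_i-J_i|\le\eps$ on $B\times\A$.
\end{Proposition}

{\it Proof.} Let $Z(t)$ collect the time $t$, the common state and the $N$ discounted costs accumulated up to $t$. Then
\[
Z'(t)=\sum_j\Psi_j(Z(t),P(t),\alpha_j(t)),\qquad Z(0)=z_0=(0,y,0),
\]
where the $\Psi_j$ are bounded, continuous, and Lipschitz in $(Z,P)$. Choose $T$ such that the tails of the costs after $T$ are smaller than $\eps/4$. It is enough to prove the two approximations for $Z(T)$. Below, $C$ depends only on $T$ and on the data.

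i) Let $|s|\le1$, and let $(P^s,Z^s)$ be the trajectory given by $(p^s,\alpha^s)$. By \eqref{eq:semigroup}, $P_l^s(u)=P_l(u+s_l)$. Proposition \ref{prop:relay} gives, for all $l$ and $j$,
\[
\int_0^T|P_l(u+s_l)-P_l(u+s_j)|\,du\le|s|\,{\rm Var}_{[0,T+1]}P_l\le C|s| .
\]
Since $Z$ is Lipschitz, for $t\le T$ the integral $\int_0^t\Psi_j(Z^s,P^s,\alpha_j^s)\,du$ differs from
\[
\int_0^t\Psi_j\big(Z(u+s_j),P(u+s_j),\alpha_j(u+s_j)\big)\,du
\]
by at most $C|s|+C\int_0^t|Z^s-Z|\,du$. The last displayed integral differs from $\int_0^t\Psi_j(Z,P,\alpha_j)\,du$ by at most $C|s|$. Summing over $j$ and using Gronwall's lemma, we get $|Z^s(T)-Z(T)|\le C|s|$.

ii) Let $\Delta=T/K\le1$ with $K$ an integer, and let $t_k=k\Delta$. On each $S_j$ and on the space of $Z$, fix a Borel rounding map $[\,\cdot\,]$ with finite range, which moves the points of a sufficiently large ball by at most $\Delta$. On $S$ we round each component. Let $c_j(p_j,\alpha_j)$ be the list of the points $[P_j(t_k)]$ and of the vectors $I_{jk}(z,q)$, for $k<K$ and for $z,q$ in the finite ranges. Here $I_{jk}(z,q)$ is the integral
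\[
\int_{t_k}^{t_{k+1}}\Psi_j(z,q,\alpha_j(u))\,du
\]
with its components rounded down to multiples of $\Delta^2$. The map $c_j$ has finite range, and it is Borel by Proposition \ref{prop:relay}. The lists $c_1,\dots,c_N$ determine the sequence
\[
z_{k+1}=z_k+\sum_jI_{jk}\big([z_k],[P(t_k)]\big),
\]
which is bounded independently of $\Delta$. For $p\in B$,
\[
|Z(t_{k+1})-z_{k+1}|\le(1+C\Delta)|Z(t_k)-z_k|+C\Delta\big(\Delta+{\rm Var}_{[t_k,t_{k+1}]}P\big).
\]
Hence $|Z(T)-z_K|\le C\Delta$, and it suffices to take $K$ large. \cvd

\section{Measurability with respect to the initial state}\label{sec:meas}

We apply Section \ref{sec:clocks} to the costs $F_i(p,\cdot)$ in \eqref{eq:finite}, with $\bar\alpha$ fixed, and we denote the sampled values by $v_i(p,\alpha,h,r)$. The following facts on Polish spaces will be used (see \cite[Section 14, Theorems 18.1 and 21.10]{Kec}). Analytic sets are stable under finite intersections and projections, and they are universally measurable. An analytic subset of a product has a universally measurable selection on its projection (Jankov-von Neumann theorem). We also recall that compositions of universally measurable maps are universally measurable.

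\begin{Proposition}\label{prop:types}
Let the costs be of the form \eqref{eq:finite}. For every $i$ and $(h,r)\in\DD$, the map $(p,\alpha)\mapsto v_i(p,\alpha,h,r)$ is universally measurable. Moreover, there is a universally measurable map $\mu=\mu_{i,h,r}:S\times\A\to\A_i$ such that $\mu(p,\alpha)=\alpha_i$ on $[0,r_i]$ and
\begin{equation}\label{eq:move}
\beta\equiv_r\alpha,\ \ \beta_i=\mu(p,\alpha)\quad\Longrightarrow\quad v_i(p,\beta,h,r+h\one)\le v_i(p,\alpha,h,r).
\end{equation}
\end{Proposition}

{\it Proof.} Take an integer $K$ with $Kh\ge T$, and put $v^k=v_i(\cdot,\cdot,h,r+kh\one)$. We regard $v^k$ as a function of $u=(u_1,\dots,u_N)$, where $u_j=(p_j,\alpha_j)$. Call $(p_j,\alpha_j')$ a {\it $k$-extension} of $u_j$ if $\alpha_j'=\alpha_j$ on $[0,r_j+kh]$. Then $v^K=F_i$ and, by backward induction,
\begin{equation}\label{eq:backward}
v^k(u)=\min_{u_i'}\ \max_{u_j',\,j\ne i}\ v^{k+1}(u'),
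\end{equation}
where each $u_l'$ ranges over the $k$-extensions of $u_l$.

We define finite families ${\cal E}_j^k$ of analytic subsets of $S_j\times\A_j$. The family ${\cal E}_j^K$ consists of the level sets of $c_j$. For $k<K$, the family ${\cal E}_j^k$ consists of the sets
\[
\{u_j:\mbox{ some $k$-extension of $u_j$ belongs to $E$}\},
\]
where $E$ is any intersection of members of ${\cal E}_j^{k+1}$. The {\it type} $\theta^k(u_j)$ is the collection of the members of ${\cal E}_j^k$ which contain $u_j$. By construction, we have the following matching property: if $\theta^k(u_j)\subset\theta^k(\tilde u_j)$, then for every $k$-extension $u_j'$ of $u_j$ there is a $k$-extension $\tilde u_j'$ of $\tilde u_j$ with $\theta^{k+1}(u_j')\subset\theta^{k+1}(\tilde u_j')$.

We claim that
\begin{equation}\label{eq:monotone}
\theta^k(u_i)\supset\theta^k(\tilde u_i),\quad\theta^k(u_j)\subset\theta^k(\tilde u_j)\ \ \forall j\ne i\quad\Longrightarrow\quad v^k(u)\le v^k(\tilde u).
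\end{equation}
For $k=K$, the inclusions say that every $c_j$ takes the same value at $u_j$ and $\tilde u_j$, so the claim holds. Assume it for $k+1$. Take $\tilde u_i'$ optimal in \eqref{eq:backward} at $\tilde u$, and let $u_i'$ be any $k$-extension of $u_i$ with $\theta^{k+1}(u_i')\supset\theta^{k+1}(\tilde u_i')$; one exists by the matching property. Any reply $(u_j')_{j\ne i}$ at $u$ is matched by a reply $(\tilde u_j')_{j\ne i}$ at $\tilde u$, and so
\begin{equation}\label{eq:match}
v^{k+1}(u')\le v^{k+1}(\tilde u')\le v^k(\tilde u).
\end{equation}
This proves \eqref{eq:monotone}.

In particular, $v^0$ is constant on each of the finitely many cells on which $(\theta^0(u_j))_j$ is constant. These cells are Boolean combinations of analytic sets, so $v^0$ is universally measurable. In each cell, fix a point $\tilde u$ and an optimal $\tilde u_i'$, and let $E$ be the intersection of the members of $\theta^1(\tilde u_i')$. For $u$ in the cell, the Jankov-von Neumann theorem selects a $0$-extension $(p_i,\mu(u))\in E$ of $u_i$. Then \eqref{eq:match} with $k=0$ is \eqref{eq:move}. \cvd

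\begin{Proposition}\label{prop:fubini}
Let the costs be of the form \eqref{eq:finite}. For almost every $s\in O$, the game ${\cal G}(s)$ with costs $F_i(p,\cdot)$ has a $0$-equilibrium for almost every $p\in S$.
\end{Proposition}

{\it Proof.} We first construct measurable restarts. Given $(h,r)\in\DD$ and $K$ with $Kh\ge T$, put $\alpha^{(0)}=\alpha$ and
\[
\alpha_i^{(k+1)}=\mu_{i,h,r^i+kh\one}\big(p,\alpha^{(k)}\big),\qquad i=1,\dots,N,\quad0\le k<K .
\]
Then $\alpha^{(K)}\equiv_{r+(k+2)h\one}\alpha^{(k)}$ for $k\le K$. By \eqref{eq:move}, the numbers
\[
v_i(p,\alpha^{(K)},h,r^i+kh\one)=v_i(p,\alpha^{(k)},h,r^i+kh\one),\qquad 0\le k\le K,
\]
do not increase with $k$. For $k\ge K$, the left-hand side equals $F_i(p,\alpha^{(K)})$. So $\alpha^{(K)}$ is a restart of $\alpha$ at $(h,r)$, and it is a universally measurable function of $(p,\alpha)$.

Iterating from $\bar\alpha$, we get countably many universally measurable maps $p\mapsto\beta^\nu(p)$ such that, for every $p$, the set $\{\beta^\nu(p)\}_\nu$ is as in Proposition \ref{prop:countable}. Let $H$ be the set of the pairs $(p,s)$ for which some $\beta^\nu(p)$ is enforceable at $s$.

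The relation $\alpha\equiv_s\bar\alpha$ is closed in $(\alpha,s)$. The existence of $U$ in \eqref{eq:enforce} means the following: for every integer $n$ there is an integer $m$ such that the inequalities hold for all $(h,r)\in\DD$ with $r$ at distance less than $1/m$ from $\{s+t\one:0\le t\le n\}$. Only countable quantifiers occur, so $H$ is Lebesgue measurable by Proposition \ref{prop:types}. By Proposition \ref{prop:countable}, for every $p$ the section $\{s:(p,s)\in H\}$ has full measure in $O$. We conclude by Fubini's theorem and Proposition \ref{prop:threat}. \cvd

\section{Existence of equilibria and of the value}\label{sec:main}

\begin{Theorem}\label{thm:main}
Let the systems \eqref{eq:system} be as in Section \ref{sec:relay}. There is a Lebesgue null set ${\cal N}\subset S$, depending only on these systems, with the following property. For every $p\in S\setminus\cal N$, all cost data satisfying the Main Assumptions and every $\eps>0$, the differential game starting from $p$ has an $\eps$-equilibrium in pure strategies with delay.

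Moreover, $\cal N$ can be chosen to contain no state $p$ at which all the players can rest, that is, such that $0\in f_i(p_i,A_i)$ for every $i$.
\end{Theorem}

{\it Proof.} {\it First step.} We fix the cost data and $\eps>0$. Let $\bar\alpha$ consist of constant controls $\bar a_j\in A_j$. Let $B_0\subset S$ be a compact set on which all the inequalities defining the $S_j$ are strict, and let $B$ be a bounded neighborhood of $B_0$ in $S$. Take $\delta$ and $F_i$ from Proposition \ref{prop:costs}.

Denote by $\Phi_s$ the map which leaves the modes unchanged and moves each $x_j$ for a time $s_j$ along the flow of $f_j(\cdot,w_j,\bar a_j)$. It is bi-Lipschitz. Decreasing $\delta$, we may suppose that the backward trajectories from $B_0$, of duration at most $\delta$, stay in $B$ and do not touch the boundaries of the half-spaces. Then, for $q\in B_0$, $s\in[0,\delta]^N$ and $p=\Phi_s^{-1}(q)$, we have $p^s=q$ for every $\alpha\equiv_s\bar\alpha$. Proposition \ref{prop:costs} gives
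\begin{equation}\label{eq:transfer}
|J_i(q,\alpha^s)-F_i(p,\alpha)|\le2\eps\qquad\mbox{for all }\alpha\equiv_s\bar\alpha .
\end{equation}
The map $\alpha\mapsto\alpha^s$ is a bijection from $\prod_j\A_j(s)$ onto $\A$, and it identifies the strategies of ${\cal G}(s)$ with those of ${\cal G}(0)$. By \eqref{eq:transfer}, it turns a $0$-equilibrium of ${\cal G}(s)$ with costs $F_i(p,\cdot)$ into a $4\eps$-equilibrium of the differential game starting from $q$.

By Proposition \ref{prop:fubini}, there is $s\in\,]0,\delta[^N$ for which such a $0$-equilibrium exists for almost every $p$. Since $\Phi_s$ sends null sets to null sets, there is a $4\eps$-equilibrium from almost every $q\in B_0$. Countably many sets $B_0$ cover $S$ up to a null set. Letting $\eps\to0$ along a sequence, we get a null set which works for the given cost data.

{\it Second step.} Fix $n_0$ and an integer which bounds the functions $g_j,\ell_{ij}$ and their Lipschitz constants. With locally uniform convergence, the corresponding cost data form a separable metric space. The trajectory $P$ does not depend on them. Hence, by Gronwall's lemma and the uniform bound on the tails, convergence of the cost data implies, for every $p$, uniform convergence of $J_i(p,\cdot)$ on $\A$. Having $\eps$-equilibria for all $\eps>0$ is preserved under uniform limits of the costs. We can therefore take as $\cal N$ the union of the null sets of the first step, over a countable dense subset of each of these countably many spaces.

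{\it Third step.} Suppose that $f_j(q_j,\bar a_j)=0$ for all $j$, and use these $\bar a_j$ as reference controls. Then \eqref{eq:transfer} holds with $p=q$ and $B=\{q\}$, for every $s\in[0,\delta]^N$. Theorem \ref{thm:clocks} gives one such $s$ for which ${\cal G}(s)$ with costs $F_i(q,\cdot)$ has a $0$-equilibrium. So $q$ can be removed from $\cal N$. \cvd

Let now $N=2$ and $J_2=-J_1$. Let $\Gamma$ and $\Xi$ be the sets of non-anticipating maps $\A_2\to\A_1$ and $\A_1\to\A_2$, respectively. The values of Elliott-Kalton \cite{EK}, which are the ones studied in \cite{BMZ}, are
\[
\underline V(p)=\inf_{\gamma\in\Gamma}\sup_{\alpha_2\in\A_2}J_1(p,\gamma[\alpha_2],\alpha_2),\qquad
\overline V(p)=\sup_{\xi\in\Xi}\inf_{\alpha_1\in\A_1}J_1(p,\alpha_1,\xi[\alpha_1]).
\]

\begin{Theorem}\label{thm:value}
Under the Main Assumptions, in the two-player zero-sum case, $\underline V=\overline V$ on $S\setminus\cal N$.
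\end{Theorem}

{\it Proof.} Let $(\sigma_1,\sigma_2)$ be an $\eps$-equilibrium, and let $m$ be the cost $J_1$ of its play. Since $\sigma_1\in\Gamma$, we have $\underline V\le m+\eps$. For every $\gamma\in\Gamma$ the pair $(\gamma,\sigma_2)$ has a play, whose cost is at least $m-\eps$. So $\underline V\ge m-\eps$. In the same way $|\overline V-m|\le\eps$, and thus
\begin{equation}\label{eq:gap}
|\overline V-\underline V|\le2\eps .
\end{equation}
Outside $\cal N$ this holds for every $\eps>0$. \cvd

\begin{Remark}
The thermostat enters the proof only through causality, the semigroup property \eqref{eq:semigroup}, Proposition \ref{prop:relay}, and the fact that near almost every state a constant control generates a bi-Lipschitz flow. The argument applies unchanged to other decoupled hybrid systems with these properties.
\end{Remark}

\section{On the sharpness of the hypotheses}\label{sec:examples}

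Both examples below are zero-sum, with discount $\lambda>0$, and their Hamiltonians are additive in the two controls, so that the Isaacs condition holds. By \eqref{eq:gap}, a gap between the two values excludes $\eps$-equilibria for small $\eps$.

\begin{Proposition}\label{prop:ex1}
There is a game satisfying the Main Assumptions, with $N=2$, $n_1=n_2=2$ and $n_0=0$, such that $\underline V<\overline V$ on a smooth hypersurface of initial states.
\end{Proposition}

{\it Proof.} Let $\varphi(u)=u^2$ for $|u|\le1$ and $\varphi(u)=2|u|-1$ otherwise. The first player has state $(x,u)$, control $a\in[-1,1]$, and a thermostat $w$ which reads $x$, with thresholds $-1$ and $0$. The dynamics is
\[
(x',u')=(1-\varphi'(u)a,\ a)\quad\mbox{if }w=-1,\qquad(x',u')=(1,0)\quad\mbox{if }w=1 .
\]
The second player has a copy $(\tilde x,\tilde u,\tilde w)$ of this system. The running cost is $\ell=w-\tilde w+\psi(u)\psi(\tilde u)$, where $\psi$ is odd, Lipschitz and non-decreasing, with $\psi=0$ on $[0,\frac12]$ and $\psi=1$ on $[1,+\infty[$. We consider the initial states with $w=\tilde w=-1$ and
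\[
D:=-\tfrac14-x-u^2=-\tfrac14-\tilde x-\tilde u^2,\qquad|u|,|\tilde u|<D<\tfrac12 .
\]
A switching to the mode $1$ is irreversible. Before it,
\begin{equation}\label{eq:deadline}
x(t)=t-D-\tfrac14-\varphi(u(t)),
\end{equation}
and likewise for the second player.

Let the first player bring $u$ monotonically to $0$ by time $D$. From then on, the first player uses $a=-1$ if $\tilde u>0$ on some interval $]D,D+\eta[$, and $a=1$ otherwise. This strategy is non-anticipating. Since $\varphi(r)\ge r-\frac14$ for all $r\ge0$, the first thermostat never switches. Moreover $\ell\le0$ up to time $D+\frac12$, because $\psi(u)=0$ there.

Let $t>D+\frac12$. If $\tilde w(t)=1$, then $\ell\le-1$. If $\tilde w(t)=-1$, then \eqref{eq:deadline} gives $|\tilde u|\ge\frac12$ on $[D+\frac12,t]$. As $|\tilde u'|\le1$, the function $\tilde u$ does not vanish on $]D,t]$. So $u(t)$ and $\tilde u(t)$ have opposite signs, and $\ell\le0$. If in addition $t\ge D+\frac54$, then $|u(t)|,|\tilde u(t)|\ge1$ and $\ell=-1$. Hence $\underline V\le-e^{-2\lambda}/\lambda$.

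The second player can use the same strategy, choosing the sign of $u$ rather than the opposite one. This gives $\overline V\ge e^{-2\lambda}/\lambda$. \cvd

\begin{Proposition}\label{prop:ex2}
If the control of the second player is allowed to enter the dynamics of the first one, even additively, then $\underline V<\overline V$ may hold on a nonempty open set of initial states.
\end{Proposition}

{\it Proof.} Let $\chi$ be Lipschitz, positive on $]0,1[$, zero elsewhere, and with integral $1$. Put $\chi_k(c)=\chi(c-k)$. The state is $(x,u,c)$, and the thermostat $w$ reads $x$, with thresholds $0$ and $1$. The controls are $a\in[-2,2]$ and $b\in[-1,1]$, and
\[
c'=1,\qquad u'=a+b,\qquad
x'=\left\{
\begin{array}{ll}
-\chi_0(c)&\mbox{if }w=1,\\
\chi_1(c)+\chi_2(c)\min\{|u|,1\}&\mbox{if }w=-1 .
\end{array}
\right.
\]
The running cost is $(1+w)\chi_3(c)$. We start from $w=1$, $0<x<1$, $|u|<1$ and $-2<c<-1$.

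For any controls, the thermostat switches to $-1$ at $x=0$ while $0<c<1$, and then $x=1$ when $c=2$. It switches back, for good, if and only if $u$ is not identically zero while $2<c<3$.

The first player can use $a=-b-{\rm sign}\,u(0)$ until $u$ vanishes, and $a=-b$ afterwards. So $\underline V=0$. The second player can use $b=1$ when $a\ge0$ and $b=-1$ otherwise. Then $|u'|\ge1$ almost everywhere, and $u$ vanishes on no interval. So $\overline V\ge2e^{-6\lambda}$. \cvd

\section{Conclusions}\label{sec:concl}

In this paper, we have separated the roles of two hypotheses on thermostatic differential games. When the switched systems are decoupled and their interaction is additive in the controls, controllability at the thresholds is not needed for existence. Approximate Nash equilibria exist from almost every initial state, for any finite number of players, and the zero-sum game has a value there. The exceptional set cannot be removed in general, and the decoupling cannot simply be dropped. For coupled systems, existence is recovered for almost every vector of actuator lags.

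Two questions remain open here. The first is whether the almost everywhere defined value can be characterized by the Isaacs system, with boundary conditions able to distinguish touching a threshold from crossing it. The second is whether the equilibria can be computed, since our proof selects the play in a countable family and gives no bound on the delays.

\end{document}
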